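# Functional Compatibility on a Lattice: Gibbs Samplers That Converge Without a Target

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Aggregation, Compatible Conditional Densities, Gibbs Measures, Improper Posteriors, Stationary Distributions

## Abstract

With finitely many variables, a Gibbs sampler built from positive, functionally compatible conditional densities has a stationary distribution only if the conditionals come from a joint distribution. We study this implication for systematic scan samplers with periodic, finite range conditionals on $\mathbb Z^d$. It fails even on the line. We construct translation invariant, nearest neighbor, strictly positive conditionals on a countable state space which are functionally compatible and admit no joint distribution. Their Gibbs sampler nevertheless converges to a unique stationary distribution, at rate $O(n^{-1/2})$ on each finite set of sites, uniformly in the starting point. In the other direction, a periodic stationary distribution must have the given conditionals if, at each stage of the scan, the interaction terms and the positive parts of the log conditional densities have tails $o(u^{-d/(d+1)})$. No finite mean is needed. This threshold is exact: in every dimension the statement becomes false when $o$ is replaced by $O$. On countable state spaces, uniform convergence at rate $o(n^{-d})$ also forces compatibility.

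## 1. Introduction

Let $g$ be a positive function of finitely many variables which is integrable in each variable separately. Normalizing $g$ in one variable at a time produces conditional densities, which Hobert and Casella (1998) call *functionally compatible*. They are *compatible* in the sense of Arnold and Press (1989) if some joint distribution generates them, and this happens exactly when $g$ is integrable. A Gibbs sampler can be run in either case. Hobert and Casella's Theorem 4 says that it is positive recurrent if and only if the conditionals are compatible. Thus a Gibbs sampler which converges has a proper target, and converges to that target.

The compatibility problem goes back to the lattice schemes of Besag (1974), in which the number of variables is very large or infinite. There one looks at a few coordinates at a time, and convergence means convergence of their distributions. It is natural to expect that convergence in this sense still certifies a target. The following process, studied by Takayasu, Nishikawa and Tasaki (1988), suggests how that could go wrong.

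**Example 1.** Piles of sand occupy alternate integers. At each step every pile jumps left or right with equal probability, piles which land together merge, and one grain is added at each possible landing site. On a finite ring the total mass grows without bound, so there is no stationary distribution. On $\mathbb Z$, the chance that a given pile contains sand more than $n$ steps old is of order $n^{-1/2}$. The distribution of any finite set of piles therefore converges, to a limit with infinite mean.

This process is not a Gibbs sampler. We build a Gibbs sampler which imitates it, with $\log g$ in the role of the total mass. The sampler climbs $g$ forever, but what it gains is gathered into fewer and fewer coordinates.

Section 2 gives two conditions under which the finite dimensional implication survives. Theorem 1 shows that a periodic stationary distribution has the given conditionals if certain local quantities have tails $o(u^{-d/(d+1)})$. The exponent comes from geometry. If the conditionals are wrong, a box of side $L$ accumulates a log likelihood ratio of order $L^{d+1}$ in $L$ sweeps, and this must be accounted for by $O(L^d)$ terms on the space-time boundary. Theorem 2 shows, for countable state spaces, that forgetting the starting point uniformly at rate $o(n^{-d})$ also implies compatibility.

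Section 3 constructs two families of positive, functionally compatible conditionals having no joint distribution, and Section 4 analyzes their samplers. The first lives on $\mathbb Z$ and converges from every starting point (Theorem 3). On a large finite ring it gives an improper posterior whose bounded local Monte Carlo averages settle near definite values and stay there forever (Corollary 1). The second exists in every dimension and has a periodic stationary distribution with tails $O(u^{-d/(d+1)})$, so Theorem 1 is sharp (Theorem 4).

The closest earlier work asks whether stationary measures of spin systems are Gibbs measures. For binary spins, Holley (1971) proved this for translation invariant measures, and Holley and Stroock (1977) removed translation invariance in dimensions one and two. Künsch (1984) treated synchronous updating. Fritz (1982) and Bogachev, Röckner and Wang (2004) treated diffusions with unbounded spins under integrability conditions. The arguments known to us take expectations of the energy or of its flux. Theorem 1 works below the first moment, and Theorems 3 and 4 show that Holley's conclusion can fail for unbounded interactions, already on $\mathbb Z$.

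We borrow three ideas. The first is Example 1. The second is the comparison of forward and backward path densities, familiar from work on entropy production (Maes 1999). The third is that a reversible device can be driven through a computation by a potential gradient (Bennett 1982).

## 2. Compatibility on a Lattice

### 2.1. The Problem

Place finitely many variables at each site of $\mathbb Z^d$. Variable $x_i$ takes values in a Borel subset of a Euclidean space, possibly countable, which carries a reference *probability* measure $\lambda_i$. (Lebesgue or counting measure can be replaced by an equivalent probability measure at the cost of one more term below.)

A *potential* is a family of real measurable functions $\phi$, called *terms*. Each term involves only variables whose sites are within distance $R$ of one another, and each variable occurs in finitely many terms. The formal joint density is $g=\exp\sum\phi$. The conditional densities with respect to $\lambda_i$ are

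$$f_i(x_i|x_{-i})\propto \exp\sum_{\phi\ni i}\phi(x),\tag{2.1}$$

where the sum is over the terms involving $x_i$. We assume that (2.1) is normalizable for every $x_{-i}$. When all but finitely many variables are held fixed, the remaining $f_i$ are then functionally compatible.

**Definition 1.** The $f_i$ are *compatible* if there is a probability distribution for $x$ under which, for every $i$, the conditional density of $x_i$ given $x_{-i}$ is $f_i$.

Divide the variables into classes $C_1,\dots,C_M$ such that no term involves two members of one class. A *sweep* of the Gibbs sampler redraws the members of $C_1$ independently from their conditionals, then those of $C_2$, and so on. Let $P$ be the transition function of a sweep.

We assume that the state spaces, reference measures, potential and classes are invariant under a group $G$ of translations having finite index in $\mathbb Z^d$. A $G$-invariant distribution is called *periodic*. A function is *local* if it involves finitely many variables. Distances between distributions are total variation distances, and $C$ denotes a constant which may change from line to line.

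### 2.2. Stationarity versus Compatibility

Suppose that $\nu P=\nu$. Let $\nu_c$ be the distribution obtained from $\nu$ by redrawing $C_1,\dots,C_c$, so that $\nu_0=\nu_M=\nu$. Define

$$\tau(u)=\max_{1\le c\le M}\ \max\Big\{\sup_\phi \nu_c(|\phi|>u),\ \sup_{i\in C_c}\nu_c\big(\log f_i(x_i|x_{-i})>u\big)\Big\}.\tag{2.2}$$

**Theorem 1.** *Let $\nu$ be a periodic stationary distribution. If $\tau(u)=o(u^{-d/(d+1)})$ as $u\to\infty$, then $\nu$ has the conditionals $f_i$. In particular, the $f_i$ are compatible.*

**Proof.** Let $P_i$ be the kernel which redraws $x_i$ from $f_i$. It suffices to show that $\nu_{c-1}P_i=\nu_{c-1}$ whenever $i\in C_c$. Testing on local functions then gives $\nu_c=\nu_{c-1}$. Hence every $\nu_c$ equals $\nu$, and $\nu P_i=\nu$ for all $i$, which is the assertion.

Suppose that this fails for some $i_0\in C_c$. There is then a bounded local $h_0$ with $\int(h_0-P_{i_0}h_0)\,d\nu_{c-1}>0$. For small $\epsilon>0$, the bounded local function $h=\epsilon h_0-\log P_{i_0}e^{\epsilon h_0}$ satisfies

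$$P_{i_0}e^h=1,\qquad \int h\,d\nu_{c-1}>0 .$$

Translate the pair $(i_0,h)$ by a subgroup of $G$ of finite index, obtaining pairs $(i,h_i)$. Take the subgroup so sparse that $h_i$ involves no translate of $i_0$ other than $i$. Put $h_i=0$ for all remaining $i$.

Count the redrawing of one class as a step. Start the sampler from $X^{-M}\sim\nu$, and let $X^n$ be the configuration after step $n$. Call $(i,n)$ a *draw* if $x_i$ is redrawn at step $n$. Let $\Lambda$ be the set of variables with sites in $[1,L]^d$. Enlarge $\Lambda$ by a layer of fixed width to a set $\Lambda^+$ containing every variable involved in $f_i$ or $h_i$ for $i\in\Lambda$. Consider the sets of draws

$$\mathcal V=\{(i,n):i\in\Lambda,\ 0<n\le LM\},\qquad \mathcal U=\{(i,n):i\in\Lambda^+,\ -M<n\le LM\},$$

and put

$$F=\prod_{\mathcal U}f_i(X_i^n|X^n_{-i}),\qquad Q=\prod_{\mathcal V}f_i(X_i^{n-1}|X^{n-1}_{-i})\,e^{h_i(X^{n-1})}.$$

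The product $Q$ depends only on the values of the draws in $\mathcal U$, and it integrates to one against the product of their reference measures. To see this, note that the values erased at step 1 occur only in the factors with $n=1$. Integrate out those in $\Lambda$, beginning with the translates of $i_0$. Each integration removes one factor. Then do the same for steps $2,3,\dots$.

On the other hand, $1/F$ is the likelihood ratio of the process in which the draws in $\mathcal U$ are made independently from their reference measures. Therefore $E(Q/F)=1$, and $\log(Q/F)\le\log L$ with probability at least $1-1/L$.

Put $H_L=\sum_{\mathcal V}h_i(X^{n-1})$. By (2.1),

$$H_L=\log\frac QF+\sum_{(i,n)\in\mathcal V}\ \sum_{\phi\ni i}\{\phi(X^n)-\phi(X^{n-1})\}+\sum_{\mathcal U\setminus\mathcal V}\log f_i(X^n_i|X^n_{-i}).$$

For a term with all its variables in $\Lambda$, the contributions telescope to $\phi(X^{LM})-\phi(X^0)$. Only $O(L^{d-1})$ other terms occur, each $O(L)$ times. Also $|\mathcal U\setminus\mathcal V|=O(L^d)$. Thus $H_L-\log(Q/F)$ is at most a sum of $O(L^d)$ nonnegative random variables whose tails are bounded by $\tau$.

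The chance that any of these exceeds $L^{d+1}$ is $O(L^d)\tau(L^{d+1})=o(1)$. After truncation at $L^{d+1}$, their sum has mean at most

$$O(L^d)\int_0^{L^{d+1}}\tau(u)\,du=o(L^{d+1}).$$

So the positive part of $H_L/L^{d+1}$ tends to zero in probability. But $H_L/L^{d+1}$ is uniformly bounded and its mean tends to a positive limit. This is a contradiction. □

In particular, a finite moment of order $d/(d+1)$ for each $|\phi|$ and each $\log^+f_i$ in (2.2) is enough.

### 2.3. Fast Convergence Implies Compatibility

With finitely many variables, one may prove propriety by proving that the sampler converges quickly (Román and Hobert 2012). The lattice version requires a definite rate. Let $\gamma(n)$ be the supremum, over $i$, $x$ and $x'$, of the distance between the $i$th marginals of $P^n(x,\cdot)$ and $P^n(x',\cdot)$.

**Theorem 2.** *If the state spaces are countable and $\liminf_n n^d\gamma(n)=0$, then the $f_i$ are compatible.*

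**Proof.** Use counting measure. For a finite set $\Lambda$ of variables, with the others held at $x$, let $g_\Lambda$ be the joint weight obtained from the terms which meet $\Lambda$. We first show that $g_\Lambda$ is always summable.

Suppose that it is not. In $n$ sweeps, information travels a distance of at most $MRn$. Enlarge $\Lambda$ by this distance to $\Lambda'$, and enlarge $\Lambda'$ by it again to $\Lambda''$. Choose $n$ so that $|\Lambda'|\gamma(n)\le1/4$. Choose finite sets $K_i$, $i\in\Lambda'$, such that under $P^n(x,\cdot)$ the probabilities of the events $x_i\notin K_i$ sum to at most $1/4$. Then from every starting point, the event

$$\mathcal K=\{x_i\in K_i\text{ for all }i\in\Lambda'\}$$

has probability at least $1/2$ after $n$ sweeps. The same is true of the finite sampler on $\Lambda''$ with the other variables held at $x$, since it has the same distribution on $\Lambda'$ at that time.

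Start this finite sampler from $g_{\Lambda''}$, restricted to a finite set of configurations which agree with $x$ outside $\Lambda$, and normalized. The normalizing constant $Z$ can be made arbitrarily large. The weight $g_{\Lambda''}$ is invariant under every update, so after $n$ sweeps each configuration $z$ has probability at most $g_{\Lambda''}(z)/Z$. Meanwhile the distribution on $\Lambda''\setminus\Lambda'$ does not depend on the starting values in $\Lambda$. Hence the probability of $\mathcal K$ tends to zero as $Z\to\infty$, a contradiction.

Now let $\mu_L$ be the normalized weight on the box $[-L,L]^d$, with the other variables held at $x$. It is stationary for the corresponding finite sampler. For fixed $i$ and $n$ and all large $L$, its $i$th marginal is therefore within $\gamma(n)$ of that of $P^n(x,\cdot)$. Since $\inf_n\gamma(n)=0$, the $\mu_L$ are tight. The $f_i$ are local, so any weak limit point has them as its conditionals. □

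## 3. A Markov Chain

### 3.1. Construction

We describe two models at once. Model I has $d=1$ and imitates Example 1. Model II has arbitrary $d$ and uses *signals* to bring piles together faster. In Model I, everything concerning signals and the variables $b_v$ is omitted.

Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$, let $|z|$ be the $\ell^1$ norm, and let $A$ be a large constant depending only on $d$.

A *packet* is a pair $p=(m,\ell)$ of integers with $m\ge1$ and $1\le\ell\le m^9$. Its mass is $|p|=m$, and $\ell$ is its label. The absence of a packet is written $\emptyset$, with $|\emptyset|=0$.

A *signal* of level $k\ge1$ and age $j$ is a triple $(k,z,j)$ with

$$z\in\mathbb Z^d,\qquad 0\le j\le2^{k+1},\qquad |z|=\min(j,\,2^{k+1}-j).$$

It represents a point on a sphere which expands to radius $2^k$ and then contracts. It is *inbound* if $2^k\le j<2^{k+1}$. Its weight is $\omega_k=\lceil2^{k/2}\rceil$. There are $O(2^{kd})$ signals of level $k$.

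An *input* $I$ consists of an integer $r\ge0$, a packet or $\emptyset$, denoted $p_e$, for each $e\in\mathcal E$, and a finite set $Z_e$ of signals for each $e\in\mathcal E\cup\{0\}$. We say that $I$ *holds* the signals in these sets. Let $\omega$ be their total weight, counted with multiplicity, and define

$$s=1+r+\sum_e|p_e|+\omega,\qquad \rho=s^{1/4},\qquad m=s+\lceil4A\rho\rceil .\tag{3.1}$$

We call $s$ the *size* and $m$ the *mass*. Note that $m$ is a strictly increasing function of $s$, and $\max(A,s)\le m\le6As$.

Each input has a set $D$ of permitted directions. In Model I, $D=\mathcal E$. In Model II, $D$ has a single element, chosen as follows. The *level* of $I$ is the integer $k$ with $2^{k(d+1)}\le m<2^{(k+1)(d+1)}$. If $I$ holds inbound signals of its own level, take the oldest, $(k,z,j)$, and take a direction $e$ with $|z+e|=|z|-1$. Ties are broken by a fixed rule. If it holds none, take $e_1$.

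A *state* $\xi$ consists of an input, a label $\ell\in\{1,\dots,m^9\}$ and an *arrow* in $D$. It *sends* the packet $(m,\ell)$ in the direction of its arrow. Put

$$\alpha(\xi)=\frac{e^{-\omega}}{m^9|D|}.$$

The sum of $e^{-\omega_k}$ over all signals is finite. Hence the sum of $\alpha$ over the states of size $s$ is bounded by a polynomial in $s$ which does not depend on $A$. We may therefore assume that

$$\sum_\xi\alpha(\xi)e^{-A\rho(\xi)/2}\le1.\tag{3.2}$$

Site $v$ carries two states, $x_v$ and $y_v$, and an integer $b_v\ge0$. The purpose of $y_v$ is to remember $x_v$ while the latter is being redrawn.

A state $\xi$ at $v$, with arrow $e$, is *acknowledged* if $p_{-e}(x_{v+e})$ is the packet which $\xi$ sends. Let $U_v(\xi)$ equal $0$ in that case, and $m(\xi)$ otherwise. The *true input* $I^*$ at $v$ has the following components.

- $r^*=U_v(y_v)$.
- $p_e^*$ is the packet sent by $x_{v+e}$ if its arrow points to $v$, and $\emptyset$ otherwise.
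- For $e\in\mathcal E$, $Z_e^*$ consists of the signals $(k,z-e,j+1)$ such that $x_{v+e}$ holds $(k,z,j)$.
- $Z_0^*=\{(b_v,0,0)\}$ if $b_v\ge1$, and $Z_0^*$ is empty otherwise.

Write $[p]_s=p$ if $|p|\le s$, and $[p]_s=\emptyset$ otherwise. Let $N_v$ be the number of failures among the *checks*

$$r(x_v)=r^*,\qquad p_e(x_v)=[p_e^*]_{s(x_v)}\ \ (e\in\mathcal E),\qquad Z_e(x_v)=Z_e^*\ \ (e\in\mathcal E\cup\{0\}).$$

Let $q(k)=2^{-k(d+1)}$ for $k\ge1$, and choose $q(0)$ to make $q$ a probability distribution. With respect to counting measure, the formal joint density is

$$g=\prod_v q(b_v)\,\alpha(x_v)\exp\{U_v(x_v)-2A\rho(x_v)\}\,K_v,\tag{3.3}$$

where

$$K_v=\begin{cases}1&\text{if }y_v=x_v,\\ \alpha(y_v)\exp\{-A\rho(x_v)-A\rho(y_v)-N_v\,m(x_v)\}&\text{otherwise.}\end{cases}$$

The factor $\exp U_v(x_v)$ rewards mass which has not yet been passed on. The checks prevent $x_v$ from claiming mass which it has not received. The best available move will be to adopt the true input and collect the increment in (3.1).

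Each check at $v$ involves at most one neighbor of $v$. Consequently $\log g$ is a translation invariant sum of terms, each involving only the variables at a site $v$ and at most one $x_{v+e}$.

At time $t=1,2,\dots$ we visit the sites with $|v|\equiv t\pmod 2$. We redraw their $x$'s, then their $y$'s, then their $b$'s. Two units of time make one sweep in the sense of Section 2.1, with $G=\{v:|v|\text{ even}\}$.

### 3.2. Incompatibility

**Lemma 1.** *The conditionals generated by (3.3) are normalizable and strictly positive. They are not compatible.*

**Proof.** Positivity is clear. Normalizability in $y_v$ and in $b_v$ follows from (3.2) and $K_v\le1$. As $x_v$ varies, the factors of (3.3) belonging to other sites stay between two positive constants. Only finitely many values of $x_v$ pass all the checks at $v$. Every other value $\xi\ne y_v$ has weight at most $C\alpha(\xi)e^{-3A\rho(\xi)}$, which is summable.

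Suppose that a joint distribution existed. Condition on everything except $(x_v,y_v)$. Two positive conditionals determine a joint distribution (Besag 1974), so the distribution of this pair would be proportional to the product of the factors of (3.3) which involve it. Take $x_v=y_v=\xi$, where $\xi$ has no packets or signals in its input, and let $r(\xi)\to\infty$. Eventually $\xi$ is unacknowledged, and its weight is at least a constant times $m^{-9}\exp(m-2A\rho)$. This is unbounded, a contradiction. □

### 3.3. A General Result on Errors

A *point* is a pair $a=(v,t)$ with $|v|\equiv t\pmod2$. Write $X(a)$, $Y(a)$ and $B(a)$ for the values drawn there. The points at times $-1$ and $0$ carry the starting values. Let $I^*(a)$ be the true input when $X(a)$ is drawn, and $s^*(a)$ its size. Let $\mathcal F_t$ contain everything up to and including the draws of the $x$'s at time $t$.

There is a *copy error* at $a$ if $Y(a)\ne X(a)$. Its size is the larger of the sizes of these two states. There is a *read error* at $a$ if the input of $X(a)$ is not $I^*(a)$. Its size is the larger of $s(X(a))$ and $s^*(a)$.

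The point $(v,t)$ is *$u$-quiet* if no point $a'=(v+e,t-1)$ has both a copy error and $s(X(a'))>u^{1/4}/(720d)$.

**Lemma 2.** *There is a $c>0$, depending only on $d$, such that the following hold for all large $A$, with $\delta(u)=\exp(-cAu^{1/16})$. Let $u\ge1$ and $a=(v,t)$ with $t\ge1$, and let the starting point be arbitrary.*

*(i) Given all earlier draws, the draw of $Y(a)$ produces a copy error of size at least $u$ with probability at most $\delta(u)$.*

*(ii) If $t\ge2$, then given $\mathcal F_{t-1}$, the point $a$ fails to be $u$-quiet with probability at most $\delta(u)$.*

*(iii) Condition on all draws before that of $X(a)$, and suppose that $a$ is $u$-quiet. Then a read error of size at least $u$ has probability at most $\delta(u)$. If also $s^*(a)\ge u$, then the distribution of $X(a)$ is within $\delta(u)+4/(Au^8)$ of the uniform distribution on the states with input $I^*(a)$.*

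The proof is in the Appendix. It also shows that $x_v$ has conditional weights proportional to

$$W(\xi)=\alpha(\xi)\exp\Big\{U_v(\xi)-\sum_e|p_e^*|\,1\{p_e(\xi)=p_e^*\}-2A\rho(\xi)-\Delta(\xi)\Big\}K_v.\tag{3.4}$$

Here $\Delta(\xi)$ is the sum, over neighbors $w$ with $y_w\ne x_w$, of $m(x_w)$ times the number of failed checks at $w$ which involve site $v$.

## 4. Gibbs Samplers Without a Target

### 4.1. Convergence from Every Starting Point

**Theorem 3.** *For large $A$, the conditionals of Model I on $\mathbb Z$ are not compatible, but their Gibbs sampler has a unique stationary distribution $\nu$. For every starting point $x$, every finite set $\Lambda$ of sites and every $n\ge1$, the marginals of $P^n(x,\cdot)$ and $\nu$ on $\Lambda$ are within $C|\Lambda|n^{-1/2}$. The Monte Carlo average of each bounded local function $h$ converges almost surely to $\int h\,d\nu$.*

**Proof.** Incompatibility is Lemma 1. Put

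$$\epsilon=\sup_{u\ge1}u^8\{\delta(u)+4/(Au^8)\},$$

which tends to zero as $A\to\infty$. Until $A$ is fixed in Step 3, constants do not depend on $A$.

*Step 1. The coupling.* Run two copies from arbitrary starting points. At each point, use one new uniform variable to draw the arrow of $X$ in both copies by inversion. Use the same variable to define a fair *reference arrow*. Draw the rest of $X$, and then $Y$, by optimal couplings of the two conditional distributions. If the two distributions of $X$ are at distance $\eta$, the two draws differ with probability at most $3\eta$.

The reference arrows are independent. A *parent* of $a=(v,t)$ is a point $(v\pm1,t-1)$ whose reference arrow points to $v$. The *predecessors* of $a$ are $(v\pm1,t-1)$ and $(v,t-2)$. By (3.4) and the form of $K_v$, the values at the predecessors determine the distribution of $(X(a),Y(a))$.

Call a point *clean* if, in both copies, it has no error of either kind and its arrow is the reference arrow. Declare all points with $t\le2$ to be *marked* and to be *seeds*. A later point is marked if it has a marked parent or if the two copies differ there. A later marked point is a seed unless it both is clean and has a marked parent.

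The copies agree at unmarked points. From any marked point we can follow marked parents backward until we first reach a seed. If this takes $j\ge1$ steps, the point is clean and has size at least $j$ in both copies, because size increases strictly along a chain of clean points.

*Step 2. New seeds are rare.* For $t\ge3$, say that a *$u$-accident* occurs at $a=(v,t)$ if $a$ is a seed, although each of its marked predecessors is clean and has size at least $u$ in both copies. Let $\mathcal G_t$ contain everything in the coupling through time $t$. We claim that

$$\Pr(u\text{-accident at }a\mid\mathcal G_{t-2})\le C\epsilon u^{-8}.\tag{4.1}$$

By Lemma 2(ii), we may suppose that $a$ is $u$-quiet in both copies. Condition on $\mathcal G_{t-1}$, with the predecessors as described. If $a$ has a marked parent, then $s^*(a)\ge u$ in both copies. By Lemma 2(i) and (iii), $a$ is then clean except with probability $C\epsilon u^{-8}$.

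Suppose that $a$ has no marked parent. Each of $(v\pm1,t-1)$ is either unmarked, or clean and pointing away from $v$. So the packets $p_e^*$ and the function $\Delta$ are the same in the two copies. Put $a_0=(v,t-2)$.

If $a_0$ is unmarked, the copies agree on $y_v$. They also agree on what each neighbor has recorded from $v$, since a marked neighbor has read $X(a_0)$ correctly. The distributions of $(X(a),Y(a))$ are then identical, and $a$ is not marked.

If $a_0$ is marked, it is clean and sends packets $p$ and $p'$, in the two copies, to the same neighbor. That neighbor is marked, hence clean, so it has recorded them. Thus $r^*=0$ in both copies, and the true inputs agree. The other neighbor's record from $v$ is the same in both copies.

In this last case, let $\Xi$ be the set of states which send $p$ or $p'$. It contains both values of $y_v$, and its members have size at least $u$. Outside $\Xi$, the weights (3.4) in the two copies are proportional. In each copy, $\Xi$ has probability at most $2\epsilon u^{-8}$ by Lemma 2(iii). Indeed, if $s^*<u$ then falling in $\Xi$ is a read error of size at least $u$, while if $s^*\ge u$ the label is nearly uniform. So the two values of $X(a)$ differ with probability at most $C\epsilon u^{-8}$.

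Given a common value $\xi$ of $X(a)$, the weights for $Y(a)$ agree outside $\Xi\setminus\{\xi\}$. This set has probability at most $\delta(u)$ by Lemma 2(i). This proves (4.1).

*Step 3. Seeds die out.* Let $\beta_t$ be the supremum over $v$ of the probability that $(v,t)$ is a seed. Suppose that $a=(v,t)$ is a seed, with $t\ge6$. Its backward cone has, at depth $n$, the $n+1$ points $(w,t-n)$ with $|w-v|\le n$. Let $n$ be the least depth, among depths at least 4, at which the cone contains a seed.

If $n\le5$, then either a predecessor of $a$ is not clean, or a 1-accident occurs at $a$. Given $\mathcal G_{t-4}$, this has probability at most $C\epsilon$, by Lemma 2 with $u=1$ and (4.1).

If $n\ge6$, take a seed $a'$ in the cone whose depth is as large as possible subject to being at most 3. Its marked predecessors are not seeds, and each is at least $n-5$ backward steps from a seed. So an $(n-5)$-accident occurs at one of the ten points of depth at most 3. Given $\mathcal G_{t-5}$, this has probability at most $C\epsilon n^{-8}$.

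Summing over the position of the seed at depth $n$ gives

$$\beta_t\le C\epsilon\sum_{n=4}^{t-2}n^{-7}\beta_{t-n}.$$

Now $\sum_{n=4}^{t-2}n^{-7}(t-n)^{-4}\le Ct^{-4}$. Fixing $A$ large enough, we obtain $\beta_t\le625\,t^{-4}$ for all $t\ge1$ by induction.

*Step 4. Conclusion.* Let $t\ge4$. If $(v,t)$ is marked, then either its cone contains a seed later than time $t/2$, or a path of reference arrows from time $\lfloor t/2\rfloor$ reaches it. The first event has probability at most $Ct^{-2}$.

Paths of reference arrows do not cross, and each group of merged paths has one rightmost starting point. By translation invariance, the probability of the second event therefore equals the probability that the paths from two adjacent starting points have not merged. Their half-distance is a lazy simple random walk started at 1, so this probability is at most $Ct^{-1/2}$.

Thus the marginals on $\Lambda$ of $P^n(x,\cdot)$ and $P^n(x',\cdot)$ are within $C|\Lambda|n^{-1/2}$ for all $x,x'$. By the Markov property, these marginals form a Cauchy sequence in $n$. Their limits are consistent and define $\nu$. Since $P$ maps local functions to local functions, $\nu$ is stationary. Uniqueness and the stated bound follow.

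Finally, the bound shows that the average of $h$ over $n$ sweeps has mean squared error $O(n^{-1/2})$. The Borel–Cantelli lemma gives almost sure convergence along $n=j^3$, and boundedness extends it to all $n$. □

### 4.2. An Improper Posterior with Finitely Many Variables

Place Model I on a ring of $2N$ sites, with $N\ge4$. Then (3.3) is an ordinary positive function, and the proof of Lemma 1 shows that it is not summable. By Hobert and Casella's Theorem 4, its Gibbs chain $\Phi_0,\Phi_1,\dots$ is null.

**Corollary 1.** *Let $h$ depend on $k$ consecutive sites of the ring, with $|h|\le1$, and let $\nu$ be as in Theorem 3. From every starting point, and for every $n\ge1$,*

$$\Big|Eh(\Phi_n)-\int h\,d\nu\Big|\le\frac{Ck}{\sqrt{\min(n,N)}}.$$

*Moreover, almost surely,*

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{j=1}^nh(\Phi_j)-\int h\,d\nu\Big|\le\frac{Ck}{\sqrt N}.$$

**Proof.** We may assume that $k\le N$. Information travels at most two sites per sweep. For $n\le n_0=\lfloor N/4\rfloor$, the $k$ sites therefore have the same distribution as they do on the line, started from the periodic extension. Theorem 3 gives the first bound for these $n$. For larger $n$, condition on $\Phi_{n-n_0}$.

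For the second bound, consider the variables $h(\Phi_j)-E\{h(\Phi_j)|\Phi_{j-n_0}\}$. They are bounded martingale differences along each residue class modulo $n_0$, so their averages tend to zero almost surely. Now apply the first bound to the conditional expectations. □

### 4.3. Sharpness of the Tail Condition

**Theorem 4.** *For every $d\ge1$ and large $A$, the conditionals of Model II on $\mathbb Z^d$ are not compatible, but their Gibbs sampler has a periodic stationary distribution with $\tau(u)=O(u^{-d/(d+1)})$, for suitable reference measures. Hence $o$ cannot be replaced by $O$ in Theorem 1.*

**Proof.** Constants may now depend on $A$. Start with every $b_v=0$, and with every $x_v=y_v$ equal to one fixed state of size 1. The resulting process is $G$-invariant.

There are no copy errors at time 0. So by Lemma 2, a read error of size at least $u$ at a given point of time $t\ge1$ has probability at most $2\delta(u)$, given $\mathcal F_{t-1}$. Write $m(a)=m(X(a))$. Write $a'\to a$ if $a'$ is one time unit earlier than $a$ and its arrow points to the site of $a$.

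*Step 1. Signals.* If there is no copy error at $a=(v,t)$, then $B(a)$ is drawn from $q$. If there is one and $s(X(a))<\omega_k$, then the value $k$ fails the check on $Z_0$, so it has probability at most $q(k)$. Hence, for $k\ge1$,

$$q(k)/2\le\Pr(B(a)=k\mid\mathcal F_t)\le q(k)+\delta(\omega_k).\tag{4.2}$$

Given $\mathcal F_t$, the variables $B(a)$ at time $t$ are independent.

Fix a signal $(k,z,j)$, and suppose that it is held by the state or the true input at $(v,t)$. Trace it backward. We reach either the event $B(v-z,t-j-2)=k$, or a read error of size at least $\omega_k$ at one of $O(2^{k(d+1)})$ points. Since $\delta(\omega_k)$ decreases faster than any power of $2^{-k}$,

$$\Pr\{\text{the state or true input at }a\text{ holds }(k,z,j)\}\le C2^{-k(d+1)}.\tag{4.3}$$

It follows that $E\,\omega(I^*(a))\le C\sum_k2^{kd}\,\omega_k\,2^{-k(d+1)}\le C$.

*Step 2. New mass.* Put $J(a)=m(a)$ if there is a read error at $a$. Otherwise put

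$$J(a)=m(a)-\sum_{a'\to a}m(a')=1+r^*+\omega+\lceil4A\rho\rceil.$$

For $a=(v,t)$ with $t\ge2$, we have $r^*=0$ unless there was a copy error at $(v,t-2)$, or a read error at the point to which $(v,t-2)$ sent its packet. In either case $r^*$ is at most $6A$ times the size of that error. At $t=1$, $r^*$ is constant. Therefore

$$EJ(a)\le C+C\,E\,m(a)^{1/4}.\tag{4.4}$$

The same bounds show, by induction on $t$, that $Em(a)<\infty$. Fix $n$, and let a bar denote the average over $t=1,\dots,n$ of a probability or expectation at a point of time $t$. Put $\Gamma=1+\bar EJ$, which is finite.

*Step 3. Large piles are soon collected.* Fix a large $k$, exceeding the level of the starting state, and put $L=2^k$. Call a point a *center* if its state holds $(k,0,2L)$.

Starting from a point of level $k$ at time $t$, follow the arrows. Let $T\ge1$ be the number of steps until the path first reaches a center or a point whose level is not $k$. We claim that

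$$E(T\mid\mathcal F_t)\le CL.\tag{4.5}$$

Suppose that the path is at $(v_1,t_1)$ and has not stopped, and condition on $\mathcal F_{t_1}$. Consider the points $(o,t_o)$ with

$$t_1+2\le t_o\le t_1+L,\qquad |v_1+(t_o+L-t_1)e_1-o|\le L.$$

Their number is at least a constant times $L^{d+1}$. By (4.2), with probability bounded away from zero, one of them has $B(o,t_o-2)=k$. With probability $1-O(L^{d+1}\delta(\omega_k))$, there is no read error of size at least $\omega_k$ within distance $10L$ of $v_1$ during $(t_1,t_1+4L]$. For large $k$, both events occur with probability bounded away from zero. We show that the path then stops by time $t_1+4L$, which proves (4.5).

Assume that it does not. Suppose that at some time in $[t_1,t_1+3L]$ its state holds an inbound signal of level $k$. The path follows the oldest such signal, so its next state holds one which is older by one. Repeating this leads to a center within $L$ steps, which we have excluded. So the path meets no inbound signal of level $k$ in this interval, and it moves in direction $e_1$ throughout.

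At time $t_o+j$, for $L\le j\le2L$, every point at distance $2L-j$ from $o$ holds a signal of level $k$ and age $j$. Consider the distance of the path from $o$, minus $2L-j$. This difference is even. It is at most zero when $j=L$, is at least zero when $j=2L$, and increases by 0 or 2 at each step. It therefore vanishes for some $j$. The path then meets an inbound signal or a center, a contradiction.

*Step 4. Counting large piles.* Call a point of level $k$ an *entrance* if no point of level $k$ sends a packet to it. Put $\theta=L^{d+1}$ and $\psi(m)=m\,1\{m<\theta\}$. Then

$$\psi(m(a))+\theta\,1\{a\text{ is an entrance}\}\le\sum_{a'\to a}\psi(m(a'))+J(a).\tag{4.6}$$

To verify this, note that the left side is at most $m(a)$. This settles the case of a read error. Without one, $m(a)$ exceeds every incoming mass. If the left side is nonzero, all the incoming masses are then below $\theta$, and the right side equals $m(a)$.

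Each point sends exactly one packet. By $G$-invariance, the sum in (4.6) has the same mean as $\psi(m)$ at the previous time. Summing over time gives $\overline{\Pr}(\text{entrance})\le C\Gamma/\theta$. By (4.3), $\overline{\Pr}(\text{center})\le C/\theta$.

From any point of level $k$, go backward through senders of level $k$ until an entrance or a center is first reached. The original point is one of the first $T$ points on the path from there. Using (4.5) and $G$-invariance again,

$$\overline{\Pr}(\text{level }k)\le CL\cdot\Gamma/\theta=C\,\Gamma\,2^{-kd}.$$

Summing over levels, and enlarging $C$ to cover small $u$, gives

$$\overline{\Pr}(m>u)\le C\,\Gamma\,u^{-d/(d+1)},\qquad u\ge1.\tag{4.7}$$

Since $d/(d+1)\ge1/2$, splitting at $u=\Gamma^2$ gives $\bar Em^{1/4}\le C\Gamma^{1/2}$. By (4.4), $\Gamma\le C+C\Gamma^{1/2}$. Thus $\Gamma$ is bounded uniformly in $n$.

*Step 5. The limit.* By Lemma 2(i), the mass of $Y$ also satisfies (4.7). By (4.2), $B$ has exponential tails. Only finitely many states have a given mass, so the Cesàro averages of the distributions at the ends of sweeps are tight.

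Let $\nu$ be a weak limit point. It is periodic. It is stationary because $P$ maps bounded local functions to bounded local functions. Under $\nu$, the masses $m(x_v)$ and $m(y_v)$ have tails $O(u^{-d/(d+1)})$, and $b_v$ has exponential tails. The same holds under each $\nu_c$, since each variable then has its value from either the beginning or the end of the sweep.

Take the reference measure proportional to $\alpha e^{-m}$ for states, and equal to $q$ for the $b_v$. Since $|\log\alpha|\le Cm$, each term belonging to site $v$ is at most $C\{m(x_v)+m(y_v)\}$ in absolute value. On a countable space, $\log f_i(x_i|x_{-i})\le-\log\lambda_i(\{x_i\})$. This is at most $Cm$ for a state, and at most $C(1+b_v)$ for $b_v$. Hence $\tau(u)=O(u^{-d/(d+1)})$. Lemma 1 completes the proof. □

## 5. Concluding Remarks

Hobert and Casella identified two ways in which an improper Gibbs chain can look healthy: it may be nearly positive recurrent, or it may be trapped in a well behaved region. Corollary 1 exhibits a third. The chain does escape, but any given coordinate is seldom involved in the escape. The bounds hold from every starting point and for all time, so neither longer runs nor dispersed starting values make bounded local averages disagree by more than $O(N^{-1/2})$ in the limit. This is consistent with their Theorem 5, because a nonzero function of a few coordinates is not small outside compact sets.

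On the infinite lattice, the sampler of Theorem 3 converges although it has no target at all. Theorems 1 and 4 locate the tail behavior at which a periodic stationary distribution without a target becomes possible. The first moment, on which the usual entropy arguments rely, is more than is needed. The critical order is $d/(d+1)$.

Two questions remain. Our examples were designed for the purpose, and we do not know whether a hierarchical model in common use behaves in the same way. Also, we have not found the critical rate of convergence. On the line, Theorem 2 excludes a uniform rate $o(n^{-1})$ for incompatible conditionals on countable spaces, while Theorem 3 attains $O(n^{-1/2})$.

## 6. Appendix

**Proof of Lemma 2.** The only factor of (3.3) involving $y_v$ is $K_v$, and the value $y_v=x_v$ has weight one. Any other value $\eta$ therefore has probability at most $\alpha(\eta)e^{-A\rho(x_v)-A\rho(\eta)}$. By (3.2), for every $u>0$, a copy error of size at least $u$ has probability at most $\exp(-Au^{1/4}/2)$. This gives (i). Applying it to the $2d$ neighbors, with $u^{1/4}/(720d)$ in place of $u$, gives (ii).

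For (iii), write $y=y_v$ and collect the factors of (3.3) which vary with $x_v=\xi$. A neighbor $v+e$ whose arrow points to $v$ contributes $\exp(|p_e^*|\,1\{p_e(\xi)\ne p_e^*\})$. The factors $K_w$ of the neighbors contribute $e^{-\Delta(\xi)}$, up to a constant. This proves (3.4).

At most three checks at each neighbor involve site $v$. Since $a$ is $u$-quiet and $m\le6As$,

$$0\le\Delta(\xi)\le2d\cdot3\cdot6A\,\frac{u^{1/4}}{720d}=\frac{Au^{1/4}}{20}.\tag{6.1}$$

Define $V$ by

$$W(\xi)=V(\xi)\,e^{-\Delta(\xi)}\,\alpha(y)\,e^{r^*-A\rho(y)}.$$

There are three kinds of state.

(a) If $\xi=y$, then $U_v(\xi)=r^*$ and $K_v=1$. Hence $V(\xi)\le e^{-A\rho(\xi)}$.

(b) If $\xi\ne y$ fails a check, the penalty cancels $U_v(\xi)$. Hence $V(\xi)\le\alpha(\xi)e^{-3A\rho(\xi)}$.

(c) If $\xi\ne y$ passes every check, then $r(\xi)=r^*$ and each $p_e(\xi)$ is $p_e^*$ or $\emptyset$. By (3.1),

$$V(\xi)\le\frac{\exp\{1+\lceil4A\rho(\xi)\rceil-3A\rho(\xi)\}}{m(\xi)^9\,|D|},\tag{6.2}$$

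with equality if $\xi$ is unacknowledged.

Let $\rho^*$ and $m^*$ refer to the true input, which passes every check. Call a state *regular* if it has the true input, is unacknowledged, and differs from $y$. At most one label per arrow is acknowledged. So the regular states form a fraction at least $1-2(m^*)^{-9}\ge1/2$ of the states with the true input. By (6.2), their total $V$-weight is at least $e^{A\rho^*}$.

Any other input $I$ which passes every check is obtained from $I^*$ by deleting packets of mass greater than $s(I)$. There are at most $4^d$ such inputs. Each has $s(I)\le s^*/2$, and hence $\rho(I)\le0.85\rho^*$. The states of kind (c) with these inputs have total $V$-weight at most $4^de^{2+0.85A\rho^*}$.

Suppose that $s^*<u$. A read error of size at least $u$ must then be a state of kind (a) or (b) with $s(\xi)\ge u$. By (3.2) and (6.1), this has probability at most

$$e^{Au^{1/4}/20}\big(e^{-Au^{1/4}}+e^{-2Au^{1/4}}\big).$$

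Suppose instead that $s^*\ge u$. The probability of drawing $y$, or any state whose input is not $I^*$, is at most

$$e^{A\rho^*/20}\,e^{-A\rho^*}\big(2+4^de^{2+0.85A\rho^*}\big)\le Ce^{-Au^{1/4}/10},$$

where $C$ depends only on $d$. For small $c$ and large $A$, both bounds are at most $\delta(u)$.

It remains to prove near uniformity when $s^*\ge u$. Let $w$ be a neighbor with $y_w\ne x_w$, and let $\xi$ have the true input. The checks at $w$ on $r$ and on signals depend on $\xi$ only through its input. Since $a$ is $u$-quiet, $m^*>s(x_w)$. The truncation in the packet check at $w$ therefore turns whatever $\xi$ sends to $w$ into $\emptyset$, whatever the arrow and label. So $\Delta$ is constant on the states with the true input.

By (6.2), the regular states are equally likely, and no acknowledged state with the true input, other than $y$, is more likely than a regular one. These acknowledged states have total probability at most $2(m^*)^{-9}$. Hence the distance from the uniform distribution on the states with input $I^*$ is at most $\delta(u)+4(m^*)^{-9}$. Since $m^*\ge\max(A,u)$, this is at most $\delta(u)+4/(Au^8)$. □
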